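# THE MODULUS OF CONTINUITY OF EVERY SIGNAL IN NOISY POSITIVE SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an absolute constant, how accurately an arbitrary non-negative signal on the circle can be recovered from noisy low-frequency measurements. No sparsity, separation or regularity is assumed. The error is a transport distance at any chosen resolution, and the constant is independent of the signal, the bandwidth, the resolution and the noise level. For noise bounded in the Toeplitz operator norm, the modulus of continuity is comparable to the noise level plus the value of one convex program. For Euclidean noise, $n$ such programs suffice, where $n$ is the number of measurements. Every admissible algorithm thus receives an error bar that is computed from the data and has optimal order at each signal. The proof rests on a new inequality: the transport distance from any positive measure to its Szegő or Gauss quadrature is at most 88 times the cost of moving its mass to the nearest nodes.

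***Index Terms*—** Super-resolution, Modulus of Continuity, Positivity, Instance Optimality, Moment Problem.

## 1. INTRODUCTION

Super-resolution asks for the fine structure of a signal whose high frequencies have been lost. In microscopy, astronomy and power spectrum estimation the signal is non-negative, and this constraint alone can make recovery stable. The degree of stability varies enormously from one signal to another.

Donoho [1, 2] expressed stability through a modulus of continuity (MC), and Candès and Fernandez-Granda [3] proved stability of convex recovery for separated spikes. For positive spikes, Morgenshtern and Candès [4] and Morgenshtern [5] obtained near-minimax bounds over Rayleigh-regular classes. Small clusters are treated in [6, 7], and upper bounds in weak metrics appear in [8, 9]. Qiao and Pal [10] considered an asymmetric modulus, in which the true signal is separated and the estimate is only required to be positive. They bounded it by $O(N^{2.5})$ on a grid of size $N$ at fixed bandwidth, which controls all admissible algorithms at once. They also pointed out the difficulty of computing the modulus itself.

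These results are upper bounds, or are sharp for the worst member of a class. The Wasserstein bounds for moment matching in [11, 12, 13] are also worst-case statements. Karlsson and Georgiou [14] asked for the diameter of the set of spectra consistent with *given* data. They found it for exact data and a metric built from Poisson kernels. For their transport metric, the problem was left as the maximization of a convex function over pairs of extreme points.

In this paper we keep the asymmetric viewpoint of [10], but shrink the class of true signals to one arbitrary non-negative measure. We characterize the resulting modulus from both sides (Theorem 3). The recipe has three steps: load the diagonal of the signal's Toeplitz matrix, compute the quadrature nodes of the loaded matrix, and find the cheapest low-pass majorant of the distance to these nodes. This works because errors in the amplitudes at the nodes are always dominated by errors in location (Theorem 2), however the nodes are clustered.

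## 2. PROBLEM FORMULATION

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc distance $d$ and uniform probability measure $\lambda$. Let $\mathcal M_+$ be the cone of finite non-negative measures on $\mathbb T$. Fix $m\ge1$, put $n=2m+1$, and let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $m$. The measurement model is

$$\mathbf y=\mathbf Q\mu^\star+\mathbf w,\qquad \mu^\star\in\mathcal M_+,\qquad [\mathbf Q\mu]_k=\int e^{-ikt}\,d\mu(t),\quad |k|\le m. \tag{1}$$

All data vectors are conjugate-symmetric. Write $\mathrm{Toep}(\mathbf r)=[r_{k-l}]_{k,l=0}^m$, so that $\mathrm{Toep}(\mathbf Q\lambda)=\mathbf I$. The noise satisfies $\|\mathbf w\|\le\epsilon$, where the norm is either the Euclidean norm $\|\mathbf w\|_2$ or

$$\|\mathbf w\|_T\triangleq\|\mathrm{Toep}(\mathbf w)\|_{\rm op}.$$

Norms of functions are taken with respect to $\lambda$.

A *cost* is a continuous, concave, non-decreasing function $c:[0,\infty)\to[0,1]$ with $c(0)=0$ and $c(\pi)=1$. Let $\mathcal F_c$ be the set of real functions on $\mathbb T$ with $|f|\le1$ and $|f(s)-f(t)|\le c(d(s,t))$. We measure the error by

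$$W_c(\mu,\nu)\triangleq\sup_{f\in\mathcal F_c}\int f\,d(\mu-\nu).$$

For $c(u)=u/\pi$ and equal masses, $\pi W_c$ is the Wasserstein distance $W_1$. The cost $c_N(u)=\min(1,Nu/2\pi)$, $N\ge2$, measures the error at super-resolution factor $N/n$. For two signals on the $N$-point grid, $W_{c_N}$ lies between one half of their $\ell_1$ distance and their $\ell_1$ distance.

We address the following question.

**(Q):** For a given signal and noise level, what is the best error bound obeyed by all algorithms that respect positivity? Can it be computed from the data?

### 2.1. Local Modulus of Continuity and Universal Bounds

**Definition 1.** *The modulus of continuity at $\mu\in\mathcal M_+$ is*

$$MC(\mu,\epsilon)\triangleq\sup\{W_c(\mu,\nu):\ \nu\in\mathcal M_+,\ \|\mathbf Q(\nu-\mu)\|\le\epsilon\}.$$

*We write $MC_2$ or $MC_T$ to specify the noise norm.*

**Definition 2.** *An estimate $\mu^\#$ is admissible if $\mu^\#\in\mathcal M_+$ and $\|\mathbf y-\mathbf Q\mu^\#\|\le\epsilon$.*

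The next lemma collects standard arguments from optimal recovery [2, 10].

**Lemma 1.** *(i) Every admissible estimate satisfies*

$$W_c(\mu^\star,\mu^\#)\le2\min\{MC(\mu^\star,\epsilon),MC(\mu^\#,\epsilon)\},\qquad MC(\mu^\#,\epsilon)\le5\,MC(\mu^\star,\epsilon).$$

*(ii) Given the data $\mathbf y=\mathbf Q\mu^\star$, any estimator has worst-case error at least $\frac12MC(\mu^\star,\epsilon)$ over the non-negative signals consistent with $\mathbf y$ at noise level $\epsilon$.*

*Proof.* Replacing $\nu$ by $\mu+(\nu-\mu)/a$ shows that $MC(\mu,a\epsilon)\le a\,MC(\mu,\epsilon)$ for $a\ge1$. Since $\|\mathbf Q(\mu^\star-\mu^\#)\|\le2\epsilon$, the first claim follows. The second follows from $MC(\mu^\#,\epsilon)\le MC(\mu^\star,2\epsilon)+MC(\mu^\star,3\epsilon)$. Part (ii) is the triangle inequality. $\square$

**Remark 2.1.** Answering (Q) therefore means evaluating $MC$. For one test function $f$, the supremum over $\nu$ is a convex program. The difficulty is the further supremum over $f$. Errors at different locations compete for the same moment constraints, so they cannot be maximized separately.

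## 3. TWO-SIDED BOUND ON THE MODULUS OF CONTINUITY AND APPLICATIONS

We use the following classical result of Carathéodory and Toeplitz.

**Theorem 1.** *[15, 16] If $\mathrm{Toep}(\mathbf r)\succeq0$, then $\mathbf r=\mathbf Q\sigma$ for some $\sigma\in\mathcal M_+$. If $\mathrm{Toep}(\mathbf r)\succ0$, then $\sigma$ can be chosen with exactly $m+1$ atoms.*

Such an $(m+1)$-atomic measure is a Szegő quadrature. To find one, subtract the largest multiple of $\mathrm{Toep}(\mathbf Q\delta_0)$ that leaves the matrix positive semidefinite. The nodes are $0$ and the $m$ Pisarenko frequencies of the remainder.

For a finite set $X\subset\mathbb T$, put $D_X(t)\triangleq c(d(t,X))$. Our main tool is the following.

**Theorem 2.** *Let $X\subset\mathbb T$ be any set of $m+1$ points. There is an explicit $R_X\in\mathcal P$, vanishing on $X$, such that every $f\in\mathcal F_c$ admits $P\in\mathcal P$ with*

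$$|f-P|\le R_X+88\,D_X\quad\text{on }\mathbb T. \tag{2}$$

*Consequently, if $\nu,\sigma\in\mathcal M_+$, $\mathbf Q\nu=\mathbf Q\sigma$ and $\sigma$ is supported on $X$, then*

$$\int D_X\,d\nu\ \le\ W_c(\nu,\sigma)\ \le\ 88\int D_X\,d\nu. \tag{3}$$

The proof needs two lemmas. The first is a periodic analogue of an interpolation bound of Holt and Vaaler [17]. We prove it by the zero-counting method of Markov and Stieltjes [18, §3.41]. Let $\psi_\tau$ be the periodic sawtooth that equals $(t-\tau)/2\pi$ on $[\tau,\tau+2\pi)$.

**Lemma 2.** *Let $p\in\mathcal P$ have $2m$ zeros on $\mathbb T$, counted with multiplicity, and let $p(\tau)\ne0$. Then some $S\in\mathcal P$ satisfies*

$$|\psi_\tau-S|\le\frac{|p|}{2|p(\tau)|}.$$

*Proof.* Assume $\tau=0$ and $p(0)=1$. A non-zero element of $\mathcal P$ has at most $2m$ zeros, so Hermite interpolation with $2m+1$ conditions is solvable in $\mathcal P$. Choose $S_0\in\mathcal P$ so that $\Phi(t)=t/2\pi-S_0(t)$ vanishes at $0$ and at the zeros of $p$ in $(0,2\pi)$, with their multiplicities. Then $\varphi=\Phi/p$ is analytic on $[0,2\pi]$, with $\varphi(0)=0$ and $\varphi(2\pi)=1$.

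Suppose that $\varphi$ takes a value $\gamma$ at two distinct points. Then $\Phi-\gamma p=p(\varphi-\gamma)$ has at least $2m+2$ zeros in $[0,2\pi]$, with each endpoint counted at most once. By Rolle's theorem, its derivative has at least $2m+1$ zeros in $(0,2\pi)$. This is impossible, because the derivative belongs to $\mathcal P$ and has mean $1/2\pi$.

Hence $\varphi$ is injective, and $0\le\varphi\le1$. With $S=S_0+p/2$ we get $\psi_0-S=p(\varphi-\frac12)$ on $[0,2\pi)$. $\square$

List the points of $X$ as an increasing sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+m+1}=x_j+2\pi$. The gap $I_j=(x_j,x_{j+1})$ has length $\Delta_j$ and midpoint $\tau_j$. Define

$$s_i(t)=\sin\frac{t-x_i}2,\qquad G_k=\prod_{i=k+2}^{k+m}s_i^2,\qquad p_k=s_ks_{k+1}G_k.$$

The polynomial $p_k$ belongs to $\mathcal P$, has $2m$ zeros and vanishes on $X$. Since $2s_ks_{k+1}=\cos(\Delta_k/2)-\cos(t-\tau_k)$, it is negative exactly on the arc $I_k$. Thus

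$$|p_k|=p_k+2|p_k|\mathbf 1_{I_k}. \tag{4}$$

For clustered nodes, $|p_j|$ can be exponentially larger somewhere on $I_j$ than at $\tau_j$. The next lemma shows that a neighbouring gap can then be used in its place.

**Lemma 3.** *For every $j$ there is $k=k(j)\in\{j-1,j,j+1\}$ such that*

$$\frac{|p_k(t)|}{|p_k(\tau_j)|}\le A\min\Big\{1,\frac{d(t,X)}{\Delta_j}\Big\}\qquad(t\in I_k), \tag{5}$$

*where $A=4e^3$ if $k=j$, and $A=3$ otherwise.*

*Proof.* Translate so that $\tau_j=0$ and $I_j=(-g,g)$. Let $L=(\log|p_j|)'(0)=(\log G_j)'(0)$. We use the concavity of $\log|\sin x|$ between its zeros, and of $\log(\sin x/x)$ on $(-\pi,\pi)$.

*Case 1: $|L|g\le3$.* Take $k=j$. On $I_j$, log-concavity gives $G_j(t)/G_j(0)\le e^{Lt}\le e^3$. Therefore

$$\frac{|p_j(t)|}{|p_j(0)|}\le e^3\Big(1-\frac{\sin^2(t/2)}{\sin^2(g/2)}\Big)\le e^3\Big(1-\frac{t^2}{g^2}\Big)\le4e^3\,\frac{g-|t|}{2g}.$$

This is (5), since $d(t,X)=g-|t|$ and $\Delta_j=2g$.

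*Case 2: $Lg<-3$.* Here $m\ge2$, because $G_j=1$ when $m=1$. Take $k=j+1$ and write $I_{j+1}=(g,b)$, where $b<2\pi-g$. Consider

$$V(t)=\frac{|p_{j+1}(t)|}{|t-g|\,(b-t)\,(t+g)^2}\qquad\text{on }[0,b],$$

extended by continuity. It is a product of factors $s_i(t)/(t-x_i)$ with $|t-x_i|<2\pi$, and of factors $s_i^2$ with no zero in $[0,b]$. Hence $V$ is positive and log-concave.

Using $p_{j+1}/p_j=s_j/s_{j+2}$ and $\cot x\le1/x$ on $(0,\pi)$, we obtain

$$(\log V)'(0)=L+\tfrac12\cot\tfrac g2+\tfrac12\cot\tfrac b2+\frac1g+\frac1b-\frac2g\le L+\frac2b<-\frac1g.$$

For $t\in(g,b)$, put $u=t/g>1$. Then $V(t)/V(0)\le e^{-u}$, and so

$$\frac{|p_{j+1}(t)|}{|p_{j+1}(0)|}\le\frac{(t-g)(b-t)}{gb}(1+u)^2e^{-u}\le\frac{d(t,X)}g(1+u)^2e^{-u}.$$

Since $(1+u)^2e^{-u}\le4/e$, the right side is at most $3d(t,X)/\Delta_j$. Since $d(t,X)/g\le u-1$, it is also at most $(u-1)(1+u)^2e^{-u}\le32e^{-3}<3$.

*Case 3: $Lg>3$.* Reflect Case 2 and take $k=j-1$. $\square$

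*Proof of Theorem 2.* Let $f_0$ be the step function equal to $f(x_j)$ on $[\tau_{j-1},\tau_j)$. Then $|f-f_0|\le D_X$. The increments $\alpha_j=f(x_{j+1})-f(x_j)$ sum to zero over a period and satisfy $|\alpha_j|\le c(\Delta_j)$. Comparing jumps and slopes gives

$$f_0=\text{const}-\sum_{j=0}^m\alpha_j\psi_{\tau_j}.$$

Obtain $P$ by replacing each $\psi_{\tau_j}$ with the polynomial from Lemma 2 for $p=p_{k(j)}$. Set

$$R_X\triangleq\sum_{j=0}^m\frac{c(\Delta_j)}{2|p_{k(j)}(\tau_j)|}\,p_{k(j)}.$$

This polynomial vanishes on $X$ and does not depend on $f$. By Lemma 2 and (4),

$$|f_0-P|\le R_X+\sum_{j=0}^mc(\Delta_j)\frac{|p_{k(j)}|}{|p_{k(j)}(\tau_j)|}\mathbf 1_{I_{k(j)}}.$$

Concavity and monotonicity give $c(\Delta)\min\{1,u/\Delta\}\le c(u)$. By Lemma 3, the $j$-th summand is therefore at most $A\,D_X\mathbf 1_{I_{k(j)}}$. A gap can be selected only by itself and its two neighbours, so the sum is at most $(4e^3+6)D_X$. Since $4e^3+7<88$, this proves (2).

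By (2), $P=f$ on $X$. Also $\int R_X\,d\nu=\int R_X\,d\sigma=0$. Hence

$$\int f\,d(\nu-\sigma)=\int(f-P)\,d\nu\le88\int D_X\,d\nu.$$

The lower bound in (3) follows by testing with $D_X$, which belongs to $\mathcal F_c$ because $c$ is subadditive. $\square$

We now define the quantity that determines the modulus. Let $\rho\in\mathcal M_+$ have $\mathrm{Toep}(\mathbf Q\rho)\succ0$. Fix any Szegő quadrature $\sigma$ of $\rho$, with node set $X$, and put

$$\boxed{\ \Psi(\rho)\triangleq\min\Big\{\int q\,d\rho:\ q\in\mathcal P,\ q(t)\ge c(d(t,X))\ \text{ for all }t\Big\}.\ } \tag{6}$$

This is a semi-infinite linear program in $n$ variables, and it uses only $\mathbf Q\rho$. By Theorem 1, there is $\delta>0$ with $\int q\,d\rho\ge\delta\|q\|_1$ for all non-negative $q\in\mathcal P$. The minimum is therefore positive and attained, say at $q_\rho$.

Call $E\in\mathcal P$ an *envelope* if every $f\in\mathcal F_c$ admits $P\in\mathcal P$ with $|f-P|\le E$. Envelopes are non-negative and form a convex set. By Theorem 2,

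$$E_\rho\triangleq R_X+88q_\rho\quad\text{is an envelope, and}\quad\int E_\rho\,d\rho=88\,\Psi(\rho). \tag{7}$$

Euclidean noise can concentrate where the signal is most vulnerable, so in that case the loading is chosen adaptively. Given $\mu$ and $\epsilon>0$, start from $u_1\equiv\epsilon$, and for $i=1,\dots,n$ set

$$\rho_i=\mu+u_i\lambda,\qquad Z_i=\sum_{l\le i}E_{\rho_l},\qquad u_{i+1}=\frac\epsilon2\Big(1+\frac{Z_i}{\|Z_i\|_2}\Big). \tag{8}$$

Put $\Psi_*(\mu,\epsilon)\triangleq\max_{i\le n}\Psi(\rho_i)$. The main result is as follows.

**Theorem 3.** *Let $m\ge1$, and let $c$ be any cost.*

*(a) (Exact data.) If $\rho\in\mathcal M_+$ and $\mathrm{Toep}(\mathbf Q\rho)\succ0$, then*

$$\Psi(\rho)\le\operatorname{diam}_{W_c}\{\nu\in\mathcal M_+:\mathbf Q\nu=\mathbf Q\rho\}\le176\,\Psi(\rho).$$

*(b) (Toeplitz norm.) For every $\mu\in\mathcal M_+$ and $\epsilon>0$,*

$$\tfrac13\big(\epsilon+\Psi(\mu+\epsilon\lambda)\big)\le MC_T(\mu,\epsilon)\le3\epsilon+176\,\Psi(\mu+\epsilon\lambda). \tag{9}$$

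*(c) (Euclidean norm.) For every $\mu\in\mathcal M_+$ and $\epsilon>0$,*

$$\tfrac13\big(\epsilon+\Psi_*(\mu,\epsilon)\big)\le MC_2(\mu,\epsilon)\le\epsilon+880\,\Psi_*(\mu,\epsilon). \tag{10}$$

*Proof.* (a) Let $\nu,\nu'\in\mathcal M_+$ have the same measurements as $\rho$. For $f\in\mathcal F_c$, choose $P$ with $|f-P|\le E_\rho$. Then

$$\int f\,d(\nu-\nu')=\int(f-P)\,d(\nu-\nu')\le\int E_\rho\,d(\nu+\nu')=176\,\Psi(\rho).$$

For the lower bound, consider the sublinear functional

$$J(h)=\inf\Big\{\int q\,d\rho:\ q\in\mathcal P,\ q\ge h\Big\}$$

on $C(\mathbb T)$. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le J$ with $\Lambda(D_X)=J(D_X)=\Psi(\rho)$. It is positive, since $J(h)\le0$ for $h\le0$. It agrees with $\rho$ on $\mathcal P$, since $J(\pm q)=\pm\int q\,d\rho$. Thus $\Lambda$ is integration against some $\nu\in\mathcal M_+$ with $\mathbf Q\nu=\mathbf Q\rho$. By (3), $W_c(\nu,\sigma)\ge\Psi(\rho)$.

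*Lower bounds in (b) and (c).* Taking $\nu=\mu+\epsilon\lambda$ and $f=1$ gives $MC\ge\epsilon$ in both norms. If $\|\mathbf Q(\rho-\mu)\|\le\epsilon$, all measures in (a) lie within distance $MC$ of $\mu$, so $\Psi(\rho)\le2MC$. This applies to $\rho=\mu+\epsilon\lambda$ in (b). It applies to every $\rho_i$ in (c), by Bessel's inequality and $\|u_i\|_2\le\epsilon$.

*Upper bound in (b).* Let $\rho=\mu+\epsilon\lambda$, and let $\nu\in\mathcal M_+$ satisfy $\|\mathbf Q(\nu-\mu)\|_T\le\epsilon$. Then

$$0\preceq\mathrm{Toep}(\mathbf Q(\rho-\nu))\preceq2\epsilon\mathbf I.$$

By Theorem 1, there is $\beta\in\mathcal M_+$ of mass at most $2\epsilon$ with $\mathbf Q(\nu+\beta)=\mathbf Q\rho$. By (a),

$$W_c(\nu,\mu)\le W_c(\nu,\nu+\beta)+W_c(\nu+\beta,\rho)+W_c(\rho,\mu)\le2\epsilon+176\,\Psi(\rho)+\epsilon.$$

*Upper bound in (c).* We first show that every envelope $E$ satisfies

$$MC_2(\mu,\epsilon)\le\epsilon+2\int E\,d\mu+2\epsilon\|E\|_2. \tag{11}$$

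Let $\nu\in\mathcal M_+$ satisfy $\|\mathbf Q(\nu-\mu)\|_2\le\epsilon$. Take $v\in\mathcal P$ with $\mathbf Q(v\lambda)=\mathbf Q(\nu-\mu)$, so that $\|v\|_2\le\epsilon$. If $f\in\mathcal F_c$ and $|f-P|\le E$, then

$$\begin{aligned}\int f\,d(\nu-\mu)&=\int fv\,d\lambda+\int(f-P)\,d(\nu-\mu-v\lambda)\\&\le\epsilon+\int E\,d(\nu+\mu)+\epsilon\|E\|_2.\end{aligned}$$

Since $\int E\,d\nu=\int E\,d\mu+\int Ev\,d\lambda$, inequality (11) follows.

It remains to show that $E=Z_n/n$ is a good envelope. The argument is of the perceptron type [19]. Write $E_i=E_{\rho_i}$, $K=88\Psi_*$ and $B=2K/\epsilon$. By (7), $\int E_i\,d\rho_i\le K$. Each part of $\rho_i$ contributes a non-negative amount to this integral, so

$$\int E_i\,d\mu\le K,\qquad\|E_i\|_1\le B,\qquad\int E_iZ_{i-1}\,d\lambda\le B\|Z_{i-1}\|_2,$$

where $Z_0=0$. Each of the $n$ Fourier coefficients of $E_i$ is bounded by $\|E_i\|_1$, and hence $\|E_i\|_2^2\le nB^2$. The numbers $a_i=\|Z_i\|_2/B$ therefore obey

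$$a_i^2\le a_{i-1}^2+2a_{i-1}+n\le(a_{i-1}+1)^2+n.$$

Induction gives $a_i\le i+\sqrt{ni}$, because $(i+\sqrt{n(i-1)})^2+n\le(i+\sqrt{ni})^2$. In particular $a_n\le2n$.

The envelope $E=Z_n/n$ thus has $\int E\,d\mu\le K$ and $\epsilon\|E\|_2\le4K$. By (11), $MC_2\le\epsilon+10K$. $\square$

**Remark 3.1.** The cost $\min\{1,\frac N2\sin\frac u2\}$ on $[0,\pi]$ is within a factor $\pi/2$ of $c_N$. For this cost, the constraint in (6) consists of at most $3(m+1)$ conditions, each saying that a trigonometric polynomial in $t/2$ is non-negative on an interval. Then (6) is exactly a semidefinite program [20], whose size is polynomial in $n$ and independent of $N$.

### 3.1. Comparison with Earlier Bounds

- The results in [3–7, 10] assume separation, Rayleigh regularity or a cluster model. Those in [8, 9] are upper bounds whose constants depend on the configuration. Theorem 3 covers all non-negative signals, including those with continuous parts or arbitrary dynamic range, and has a matching lower bound at each of them.

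- Dual polynomials are normally used as sufficient conditions for stability. The proof of (c) shows that they lose only a constant, since
$$MC_2(\mu,\epsilon)\asymp\epsilon+\inf_{E\text{ envelope}}\Big(\int E\,d\mu+\epsilon\|E\|_2\Big)$$
with absolute constants.

- Part (a) solves the transport case of the diameter problem in [14] up to a constant, and (b) and (c) allow noise. The signal-dependent bounds that come from the Chebyshev–Markov–Stieltjes inequalities [18, 21, 22] enclose the distribution function in a band. Section 4 shows that integrating even the narrowest such band can lose a factor of order $\sqrt n$.

- Our upper bounds hold on every grid. Our lower bounds allow competing signals off the grid, so we do not claim a two-sided formula for the grid-restricted $\ell_2$ modulus of [10].

### 3.2. Optimal Error Bars for Specific Algorithms

The gridless versions of the three programs in [10] search over $\mathcal M_+$. They respectively find a feasible point, minimize the mass over the feasible set, and minimize $\|\mathbf y-\mathbf Q\nu\|_2$. All three return admissible estimates for the Euclidean norm. Let $U(\mu,\epsilon)$ denote the right side of (9) or (10), according to the noise norm.

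**Corollary 1.** *There is an absolute constant $C$ such that, for every $\mu^\star\in\mathcal M_+$, every $\epsilon>0$, all noise with $\|\mathbf w\|\le\epsilon$ and every admissible $\mu^\#$,*

$$W_c(\mu^\star,\mu^\#)\le2\,U(\mu^\#,\epsilon)\le C\cdot MC(\mu^\star,\epsilon).$$

*Proof.* Apply Theorem 3 at $\mu^\#$, and use Lemma 1(i). $\square$

The middle term is computed from the estimate and $\epsilon$ alone. By Lemma 1(ii), no estimator can guarantee a smaller order of error over the signals whose measurements lie within $\epsilon$ of those of $\mu^\star$. This answers (Q).

### 3.3. Power Moments and Gauss Quadrature

The same argument applies on the real line, where $d$ now denotes the ordinary distance.

**Theorem 4.** *Let $\nu$ and $\sigma$ be non-negative measures on $\mathbb R$ with the same finite moments of orders $0,\dots,2m$. Suppose that $\sigma$ is supported on a set $X$ of $m+1$ points. Then*

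$$\int d(t,X)\,d\nu\le W_1(\nu,\sigma)\le88\int d(t,X)\,d\nu.$$

The lower bound holds for any measure on $X$ with the same mass as $\nu$. Hence, for every measure, the Gauss weights are within a factor 88 of the best weights on the same nodes, in worst-case error over 1-Lipschitz integrands.

*Proof.* Use algebraic polynomials of degree at most $2m$, the $m$ bounded gaps, and $c(u)=u$. Take $s_i=t-x_i$ and $G_k=\prod_{i\ne k,k+1}s_i^2$. Lemma 3 holds with the same proof. The neighbouring gap exists when needed, since $L<0$ forces a zero of $G_j$ to the right, and $L>0$ forces one to the left.

In Lemma 2, replace $\psi_\tau$ by $H=\mathbf 1_{[\tau,\infty)}$. Each $p$ that we use has zeros on both sides of $\tau$. Normalize $p(\tau)=1$, and let $S_0$, of degree at most $2m-1$, be the Hermite interpolant of $H$ at the zeros of $p$. The function $\varphi=(H-S_0)/p$ tends to $0$ at $\pm\infty$. It is thus a continuous path from $\varphi(\tau)$ to $\varphi(\tau)-1$ as $t$ runs from $\tau$ through infinity and back to $\tau$.

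This path is injective. Indeed, $S_0+\gamma p$ is never constant, because it takes both values $0$ and $1$ on $X$. If $\varphi=\gamma$ at two finite points, Rolle's theorem on the two half-lines gives $2m$ zeros of $(S_0+\gamma p)'$. If $\varphi=0$ at one finite point, it gives $2m-1$ zeros of $S_0'$. Both counts exceed the degree.

The range of $\varphi$ therefore has length one. Adding a multiple of $p$ to $S_0$ gives $S$ with $|H-S|\le|p|/2$. The proof of Theorem 2 now applies with $f_0=f(x_0)+\sum_j\alpha_j\mathbf 1_{[\tau_j,\infty)}$. $\square$

## 4. A WORKED EXAMPLE

We compare Theorem 3 with the pointwise approach on a signal for which both can be evaluated. Let $\mu$ place mass $1/m$ at each point of $Y=\{2\pi j/m\}$. Take $c(u)=u/\pi$ on $[0,\pi]$, $0<\epsilon\le m^{-2}$ and $\rho=\mu+\epsilon\lambda$.

**The modulus.** Put $h(t)=\sin^2(mt/2)$ and $F(t)=h(t)/(m^2\sin^2(t/2))$. The translates of $F$ by $Y$ are non-negative elements of $\mathcal P$ that sum to one. The translate centred nearest to $t$ is at least $1-h(t)$ at $t$. Also $d(t,Y)/\pi\le\sqrt{h(t)}/m$. For $f\in\mathcal F_c$, the polynomial $P=\sum_{z\in Y}f(z)F(\cdot-z)$ therefore satisfies

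$$|f-P|\le\sqrt h/m+h.$$

Any $\nu\in\mathcal M_+$ with $\mathbf Q\nu=\mathbf Q\rho$ has mass $1+\epsilon$ and $\int h\,d\nu=\epsilon/2$. By the Cauchy–Schwarz inequality, these measures form a set of diameter at most $2\sqrt\epsilon/m+\epsilon$. Hence $\epsilon+\Psi(\rho)\le4\sqrt\epsilon/m$.

Conversely, split each atom of $\mu$ equally between the offsets $\pm\sqrt\epsilon/m$. The data move by $1-\cos\sqrt\epsilon\le\epsilon$ in the Toeplitz norm, and the signal moves by at least $\sqrt\epsilon/(\pi m)$. Together with (9), this gives

$$MC_T(\mu,\epsilon)\asymp\sqrt\epsilon/m.$$

**The pointwise bound.** Let $\mathbf a(t)=[1,e^{-it},\dots,e^{-imt}]^T$. By Theorem 1, the largest atom at $t$ consistent with $\mathbf Q\rho$ is the Capon spectrum $\kappa(t)=1/(\mathbf a^H\mathrm{Toep}(\mathbf Q\rho)^{-1}\mathbf a)$. Here

$$\frac1{\kappa(t)}=\frac{m-1}{1+\epsilon}+\frac{1+\cos mt}{2+\epsilon}+\frac{1-\cos mt}{\epsilon}\le m+\frac{m^2d(t,Y)^2}{2\epsilon}.$$

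A band containing all consistent distribution functions and their left limits has width at least $\kappa(t)$ at $t$. Integrating over the set where $d(t,Y)\le\sqrt{\epsilon/m}$ shows that its area is at least $\frac43\sqrt{\epsilon/m}$. This exceeds the true modulus by a factor of order $\sqrt m$. Each source can be blurred by about $\sqrt{\epsilon/m}$, but not all of them at once, and program (6) accounts for this competition.

## 5. CONCLUSION

We characterized the modulus of continuity of positive super-resolution at every signal on the circle, for every concave transport cost, up to absolute constants that we did not optimize. The characterization replaces assumptions on the support by convex programs built from the measurements. It supplies every admissible algorithm with an error bar of optimal order. The proof uses the ordering of the nodes, and whether a comparable characterization exists in two dimensions remains open.
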